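# High-Order Pooling by Univariate Interpolation: A Short Proof that CP Layers Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP layer of Hua, Rabusseau and Tang pools node features by multiplying affine functions of them. Their main theorem states that this layer computes every permutation-invariant multilinear polynomial. The proof relies on the existence of symmetric tensor decompositions, which is usually established by duality, differentiation or polarization. We give a direct proof that consists of one interpolation in one variable. We label the feature coordinates by primes and interpolate the coefficients of the target map at products of these primes. The coefficients of the interpolant are then the output weights of the layer. The construction is explicit, its rank is optimal for large output dimension, and it handles finitely many neighborhood sizes at once.

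## 1 Introduction

A graph neural network updates each node by pooling the features of its neighbors. Neighbors come in no particular order, so the pooling function must be permutation-invariant. The sum and the mean have this property, but they contain no products of features from different nodes.

Hua, Rabusseau and Tang [7] introduced the CP layer to capture such products. They proved that it computes all permutation-invariant multilinear polynomials [7, Theorem 1]. Their argument cuts the coefficient tensor into one symmetric slice per output coordinate, decomposes each slice into symmetric rank-one tensors, and joins the decompositions. The middle step carries the difficulty. It is quoted from Comon, Golub, Lim and Mourrain [4], who prove it by contradiction and do not exhibit the factors. Can the weights of the layer instead be written down directly?

In this paper, we show that they can. The input weights are powers of primes, a choice borrowed from the sparse interpolation algorithms of Grigoriev and Karpinski [5] and of Ben-Or and Tiwari [1]. With this choice, finding the output weights amounts to passing a polynomial in one variable through finitely many points.

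**Summary of Contributions.** We prove [7, Theorem 1] in full from unique factorization and Lagrange's formula, using no result on tensor decompositions (Theorem 1). The whole proof is in Appendix A. Two supplements follow, neither of which is needed for that proof. Theorem 2 extends the construction to several neighborhood sizes and shows that its rank is sharp. Theorem 3 recovers the rank bound of [7] for sum and mean pooling.

## 2 Preliminaries

### 2.1 Notation

Vectors and matrices are set in bold, $[k]=\{1,\dots,k\}$, and $\odot$ is the entrywise product. The integers $F,d,k\ge 1$ are the input dimension, the output dimension and the number of pooled vectors. For $\mathbf x\in\mathbb R^F$, the vector $\bar{\mathbf x}\in\mathbb R^{F+1}$ is $\mathbf x$ with a final entry $1$ appended. We write $p_j$ for the $j$-th prime.

### 2.2 CP Layers and Multilinear Polynomials

Both definitions are from [7]. We number the columns of weight matrices from $0$.

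**Definition 1 (CP layer).** A CP layer of rank $R$ has weights $\mathbf W\in\mathbb R^{(F+1)\times R}$ and $\mathbf M\in\mathbb R^{d\times R}$, and activations $\sigma,\sigma'$. On any number $k$ of inputs from $\mathbb R^F$, it returns

$$f_{CP}(\mathbf x_1,\dots,\mathbf x_k)=\sigma'\Big(\mathbf M\,\sigma\big(\mathbf W^\top\bar{\mathbf x}_1\odot\cdots\odot\mathbf W^\top\bar{\mathbf x}_k\big)\Big).$$

We call the layer *linear* if both activations are the identity. If $\mathbf m_0,\dots,\mathbf m_{R-1}$ are the columns of $\mathbf M$, a linear layer returns

$$\sum_{r=0}^{R-1}\mathbf m_r\prod_{i=1}^k\Big(\sum_{j=1}^{F+1}\mathbf W_{j,r}\,(\bar{\mathbf x}_i)_j\Big).\tag{1}$$

**Definition 2 (multilinear polynomial).** A map $f:(\mathbb R^F)^k\to\mathbb R^d$ is a multilinear polynomial if each output coordinate is a sum of terms $g((\mathbf x_1)_{j_1},\dots,(\mathbf x_k)_{j_k})$, where each $g$ is a polynomial of degree at most one in each argument.

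In other words, every monomial of $f$ takes from each input either one entry or the factor $1$. The multilinear polynomials are therefore the maps

$$f(\mathbf x_1,\dots,\mathbf x_k)=\sum_{j_1,\dots,j_k\in[F+1]}\mathbf c_{j_1,\dots,j_k}\,(\bar{\mathbf x}_1)_{j_1}\cdots(\bar{\mathbf x}_k)_{j_k},\qquad \mathbf c_{j_1,\dots,j_k}\in\mathbb R^d.\tag{2}$$

The coefficients are determined by $f$, because the right side is linear in each $\bar{\mathbf x}_i$ and the vectors $\bar{\mathbf x}$ span $\mathbb R^{F+1}$. The map $f$ is *permutation-invariant* if reordering $\mathbf x_1,\dots,\mathbf x_k$ never changes its value.

### 2.3 Lagrange Interpolation

Given distinct reals $t_1,\dots,t_R$ and vectors $\mathbf y_1,\dots,\mathbf y_R\in\mathbb R^d$, the polynomial

$$Q(t)=\sum_{r=1}^R\mathbf y_r\prod_{s\ne r}\frac{t-t_s}{t_r-t_s}\tag{3}$$

is the unique one of degree less than $R$ with $Q(t_r)=\mathbf y_r$ for all $r$.

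## 3 CP Layers with Prime Power Weights

### 3.1 Motivation and Method

Give the monomial $(\bar{\mathbf x}_1)_{j_1}\cdots(\bar{\mathbf x}_k)_{j_k}$ the label $t=p_{j_1}\cdots p_{j_k}$. The label forgets the order of the indices and nothing else. An invariant map is thus a table with one coefficient for each label. A single channel with input weights $p_1^r,\dots,p_{F+1}^r$ produces the table $t\mapsto t^r$, and every finite table is a linear combination of these.

For example, take $F=1$, $k=2$ and $f=x_1+x_2$. The monomial $x_1x_2$ has label $4$, both $x_1$ and $x_2$ have label $6$, and the constant has label $9$. The polynomial with values $0,1,0$ at these labels is $-6+\frac{13}{6}t-\frac16t^2$. Accordingly,

$$x_1+x_2=-6(x_1+1)(x_2+1)+\tfrac{13}{6}(2x_1+3)(2x_2+3)-\tfrac16(4x_1+9)(4x_2+9).$$

### 3.2 Theoretical Analysis

Our first statement is [7, Theorem 1], with the rank and the input weights made explicit.

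**Theorem 1.** *CP layers are permutation-invariant, whatever their activations. Conversely, every permutation-invariant multilinear polynomial $f:(\mathbb R^F)^k\to\mathbb R^d$ is computed by a linear CP layer. One may take $R=\binom{F+k}{k}$ and $\mathbf W_{j,r}=p_j^{\,r}$.*

Only $\mathbf M$ depends on $f$, and the rank does not depend on $d$.

In a graph, the same layer is applied to neighborhoods of different sizes, so one may ask whether its behavior can be prescribed separately for each size. The label also records the number of inputs, so the same construction answers this question.

**Theorem 2.** *Let $K$ be a finite nonempty set of positive integers, and put $R_K=\sum_{k\in K}\binom{F+k}{k}$. For each $k\in K$, let $f_k:(\mathbb R^F)^k\to\mathbb R^d$ be a permutation-invariant multilinear polynomial. Then a single linear CP layer of rank $R_K$ computes all the $f_k$. If $d\ge R_K$, some such family is computed by no linear CP layer of smaller rank.*

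Taking $K=\{k\}$ shows that the rank in Theorem 1 is the smallest one that works for every $d$ and every $f$.

Particular maps need far fewer channels. The following bound is from [7, Theorem 2], where it is derived from a result comparing rank with symmetric rank. It too follows from formula (3).

**Theorem 3.** *The sum of $k$ vectors in $\mathbb R^F$ is computed by a linear CP layer of rank $Fk$, and so is their mean.*

## 4 Related Work and Discussion

We compare the proof with (1) the original argument, (2) the standard proofs of its key ingredient, and (3) the interpolation methods from which it borrows.

**The Original Proof.** Like ours, the proof in [7] starts from expansion (2) and the symmetry of its coefficients. It then applies [4, Lemma 4.2] to each output coordinate. The proof of that lemma identifies symmetric tensors with homogeneous polynomials and introduces a nondegenerate bilinear form on them. It shows that pairing with a power of a linear form is evaluation at a point. A hyperplane containing all such powers would then yield a nonzero polynomial that vanishes everywhere. The lemma is stated over $\mathbb C$. Its real version needs signed coefficients, which can be absorbed into $\mathbf M$. In our proof, the choice of one polynomial $Q$ replaces the lemma, the slicing and the reassembly.

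**Symmetric Tensors as Sums of Powers.** Two other short arguments are standard. The first recovers a basis of the symmetric tensors as coefficients of the multivariate polynomial $\mathbf v\mapsto\mathbf v^{\otimes k}$, and shows that extracting coefficients does not leave the span of its values [3, Lemma 1.7; 6, Theorem 3]. The second is the polarization identity of Mazur and Orlicz, with its short proof by Bochnak and Siciak [2]; see [11]. It writes each symmetrized basis tensor as an alternating sum of $2^k$ powers, which is checked by a cancellation argument.

Both arguments decompose a basis and then assemble the target from the pieces. Ours treats the whole vector-valued target at once. It needs no symmetrization, derivative or cancellation, and its only computation is the distributive law. The number $\binom{F+k}{k}$ is the classical dimension bound [4], and a different explicit spanning set of that size follows by duality from Biermann's theorem [10, Theorem 2.1].

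**Interpolation and Prime Encodings.** The points $(p_1^r,\dots,p_n^r)$ come from [1, 5], as does the observation that unique factorization turns them into a Vandermonde system. Those works use the points to test or recover a sparse polynomial from its values. Our interpolation problem is the transpose of their linear system.

The closest tensor argument we know is Qi's Vandermonde decomposition of Hankel tensors, whose entries depend only on the sum of their indices [9, Theorem 3]. We use a multiplicative counterpart that covers every symmetric tensor: once the indices are primes, the entries depend only on their product.

Encoding a set or multiset by one number is also familiar from Deep Sets [12, 13], where the decoder is an arbitrary function. Here the decoder is a polynomial, and each of its monomials is one channel of the layer. Our contribution is this use of the prime encoding to prove Theorem 1, which we have not seen elsewhere.

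The proof of Theorem 3 adapts Ben-Or's interpolation formula for elementary symmetric polynomials, reported in [8]. It is a multilinear form of the classical expression of $z_1z_2^{k-1}$ as a combination of $k$ powers [4, Section 5].

## 5 Conclusion and Future Work

The universality of CP layers for invariant multilinear polynomials reduces to interpolation in one variable. The construction concerns exact representation only: its weights grow exponentially with the rank and are unsuitable for floating-point training. It would be useful to find an equally short construction with well-conditioned weights.

## A Proof of Theorem 1

*Proof.* A CP layer is permutation-invariant because $\odot$ is commutative and associative.

Conversely, let $f$ be permutation-invariant and write it as in (2). Reordering the inputs reorders the indices of the coefficients. Since the coefficients are unique, $\mathbf c_{j_1,\dots,j_k}$ depends only on the multiset $\{j_1,\dots,j_k\}$.

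There are $R=\binom{F+k}{k}$ such multisets, and by unique factorization they give distinct numbers $p_{j_1}\cdots p_{j_k}$. Hence (3) provides a polynomial $Q(t)=\sum_{r=0}^{R-1}\mathbf m_rt^r$, with $\mathbf m_r\in\mathbb R^d$, such that

$$\mathbf c_{j_1,\dots,j_k}=Q(p_{j_1}\cdots p_{j_k})\qquad\text{for all } j_1,\dots,j_k\in[F+1].$$

Substituting this into (2) gives

$$f(\mathbf x_1,\dots,\mathbf x_k)=\sum_{r=0}^{R-1}\mathbf m_r\sum_{j_1,\dots,j_k}\ \prod_{i=1}^k p_{j_i}^{\,r}\,(\bar{\mathbf x}_i)_{j_i}=\sum_{r=0}^{R-1}\mathbf m_r\prod_{i=1}^k\Big(\sum_{j=1}^{F+1}p_j^{\,r}\,(\bar{\mathbf x}_i)_j\Big).$$

This is the linear CP layer (1) with $\mathbf W_{j,r}=p_j^{\,r}$. ∎

## B Proof of Theorem 2

*Proof.* There are $R_K$ multisets of elements of $[F+1]$ whose size lies in $K$. By unique factorization, their prime products are all distinct. So one polynomial $Q$ of degree less than $R_K$ interpolates the coefficients of all the $f_k$ at once. The last display of Appendix A then holds for every $k\in K$, with $R=R_K$ and the same weights.

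For the lower bound, suppose $d\ge R_K$. Assign linearly independent vectors of $\mathbb R^d$ to the $R_K$ multisets, and use them as coefficients in (2) to define invariant maps $f_k$. If a linear layer of rank $R$ computes these maps, expanding (1) and comparing coefficients gives

$$\mathbf c_{j_1,\dots,j_k}=\sum_{r=0}^{R-1}\mathbf W_{j_1,r}\cdots\mathbf W_{j_k,r}\,\mathbf m_r .$$

The span of $\mathbf m_0,\dots,\mathbf m_{R-1}$ therefore contains $R_K$ independent vectors, so $R\ge R_K$. ∎

## C Proof of Theorem 3

*Proof.* Choose distinct reals $t_1,\dots,t_k$ with sum zero, for instance $t_r=2r-k-1$. For $a_1,\dots,a_k\in\mathbb R$, consider

$$Q(t)=\prod_{i=1}^k(t+a_i)-\prod_{r=1}^k(t-t_r).$$

This polynomial has degree less than $k$, its coefficient of $t^{k-1}$ is $a_1+\dots+a_k$, and $Q(t_r)=\prod_i(a_i+t_r)$. Reading off the coefficient of $t^{k-1}$ in (3) gives

$$a_1+\dots+a_k=\sum_{r=1}^k\frac{1}{\prod_{s\ne r}(t_r-t_s)}\prod_{i=1}^k(a_i+t_r).$$

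The right side is a linear CP layer of rank $k$ on scalar inputs. Using one copy for each of the $F$ coordinates computes the sum with rank $Fk$. Dividing $\mathbf M$ by $k$ gives the mean. ∎
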